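# LEARNING DISCRETE LATENT FACTORS THROUGH AN UNKNOWN LOSSY CHANNEL: POLYNOMIAL SAMPLE COMPLEXITY FROM RECOVERABLE PAIRS AND REGULAR ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a discrete hidden variable passes through a known channel, a rank test decides which of its averages can be recovered. We show that the same test supports learning when the channel is unknown, may merge states, and is never calibrated. The hidden variable has $k$ factors with $r$ values each, where $k$ and $r$ are known. The factors are independent within an environment, and their distributions change across environments. We assume that averages of pairs of factors pass the rank test, with bounded weights from a given function class. We also assume that the unknown law of the environments is regular: it stays in the interior, varies every factor, has a bound on its curvature, and concentrates.

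Under these assumptions, four unlabeled records from each of polynomially many environments yield an encoder for the distribution of every factor, up to order and one affine map per factor. The polynomial is in $k$, the weight bound, the log-size of the class and the inverse accuracy, although there are $r^k$ hidden states. The training residual also certifies any bounded, nondegenerate encoder, with no assumption on the channel. For fixed numbers $n$ of records per environment and $k\ge 2n-1$ of binary factors, a lower bound for bounded encoders matches the rate. Examples show that three records can fail and that, without concentration, exponentially many can be needed. The main tool is a dimension-free lower bound on the product of two bounded multi-affine functions. The guarantees are statistical, and we do not bound training time.

## 1 INTRODUCTION

A hidden state $Z=(Z_1,\dots,Z_k)$ is made of $k$ discrete factors. An unknown random process turns it into a record $Y$, and may destroy most of it on the way. Records arrive in small groups, one group per environment, such as a clinic, a time segment or an experimental condition. The environment changes the distribution of the factors and leaves the recording process alone. We want to learn how to measure each factor separately, without ever seeing $Z$.

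Anonymous (2026) studies this problem when the channel $A$ is known, calibrated on labeled draws, or taken from a finite list. There, an average $\langle v,p\rangle$ is recoverable exactly when $v\in\mathrm{col}(A^\top)$. That work is motivated by auxiliary-variable representation learning, in which the observation process must itself be learned, and it leaves that case open. Three questions remain.

1. **Can recoverability be seen without the channel?** The rank test refers to a matrix that the analyst does not have.
2. **Is the amount of data polynomial?** The channel has $r^k$ columns, so estimating it is out of reach.
3. **What limits the answer?** How small can the groups be, how fast can the error fall, and what must the environments supply?

**Contributions.** We say that a channel passes the *pair test* if every average of two factors would be recoverable were the channel known.

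1. *An observable form of the test* (Section 3). If the environments have a density, the pair test holds exactly when certain moment equations in four records have a nondegenerate solution. Every such solution separates the factors.
2. *Polynomial sample complexity* (Section 4). Suppose the environment law is regular and a class $\mathcal H$ contains weights for the pair test that are bounded by $B$. With four records from each of $m$ environments, and after a polynomial burn-in, the squared error is $O(k^5B^6\sqrt{\log|\mathcal H|/m})$. The observation space is arbitrary, and $\mathcal H$ may be a discretized class of neural networks. If the factors are binary and $\mathcal H$ is a class of classifiers that can decode them and their pairs, we also recover the hidden state of individual records.
3. *A dimension-free product inequality* (Section 4.3). Under a regular law, two bounded multi-affine functions cannot have a tiny product unless one of them is small. The loss is polynomial and does not depend on $k$.
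4. *Lower bounds* (Section 5). The rate $\sqrt{\log|\mathcal H|/m}$ is optimal among bounded encoders for fixed $n$ and $k\ge2n-1$ binary factors. Three further examples show the need for the fourth record, for every pair in the exact test, and for concentration.

## 2 The model: many environments, one unknown channel

**Objects.** Fix known integers $k,r\ge2$, and let $\mathcal P:=\{x\in\mathbb R^{r-1}:x\ge0,\ \sum_cx_c\le1\}$. An *environment* is a point $t=(t_1,\dots,t_k)\in\mathcal P^k$. Given $t$, the factors $Z_i\in\{1,\dots,r\}$ are independent, with $P(Z_i=c\mid t)=t_{ic}$ for $c<r$. A record is drawn as $Y\sim A(\cdot\mid Z)$, where $A$ is any Markov kernel into a measurable space $\mathcal Y$.

We draw $m$ environments independently from a law $\nu$, and $n$ independent records within each. Only the records and their grouping are observed. The channel, the environments and $\nu$ are all unknown.

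**Environment means.** For a bounded weight function $h$ on $\mathcal Y$, put $(A^\top h)(z):=\mathbb E[h(Y)\mid Z=z]$ and

$$\bar h(t):=\mathbb E[h(Y)\mid t]=\sum_z(A^\top h)(z)\prod_iP(Z_i=z_i\mid t).\tag{1}$$

Whatever the channel, $\bar h$ is *multi-affine*: it is affine in each block $t_i$ when the others are fixed. The channel passes the **pair test** if every indicator $\mathbf 1\{z_i=c,\ z_j=c'\}$ with $i\ne j$ equals $A^\top h$ for some bounded $h$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $|\cdot|$ for Euclidean and Frobenius norms.

**Regular environments.** Let $T\subset\mathcal P^k$ be the slab on which each factor takes each of its $r$ values with probability at least $\varepsilon\in(0,1/r)$. We call $\nu$ *regular*, with constant $L\ge1$, if it has a density $e^{-V}$ on $T$, with $V\in C^2(T)$, and the following hold.

- **(R1) Variation.** The conditional density of each $t_i$ given the other blocks is at most $L$.
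- **(R2) Curvature.** $\nabla^2V\succeq-LI$.
- **(R3) Concentration.** $W_2^2(\mu,\nu)\le2L\,\mathrm{KL}(\mu\,\|\,\nu)$ for every law $\mu$, where $W_2$ is the quadratic Wasserstein distance.

Condition (R3) follows from a log-Sobolev inequality (Otto & Villani, 2000). The uniform law on $T$ is regular with $L$ independent of $k$. So is a correlated Gaussian conditioned on $T$, provided its mean lies in $T$ and its precision matrix has eigenvalues bounded below and absolute row sums bounded above. The blocks $t_i$ therefore need not be independent across environments.

By (R1) there is $\lambda=\lambda(r,L)\in(0,1]$ with $\mathrm{Cov}(t_i)\succeq8\lambda I$ (Lemma 9), and we take such a $\lambda$ as given. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(r,\varepsilon,L)$ and may change between occurrences.

**Running example.** Each record selects a pair $(i,j)$ uniformly, applies randomized response of undisclosed strength to $Z_i$ and $Z_j$, and reports the pair and the two responses under an undisclosed code. This channel has $r^2\binom k2$ outputs against $r^k$ inputs. If the responses stay bounded away from pure noise, it passes the pair test with weights of order $k^2$.

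**Other instances.** The channel may contain any fixed decoder, nuisance variables whose law does not change, and non-additive noise. Continuous sources are included when each is a mixture of $r$ fixed unknown laws whose weights depend on the environment. One can also read $t$ as a vector of dependent continuous variables and the records as views of it.

## 3 What is recoverable without the channel

An *encoder* $a$ consists of bounded maps $a_i:\mathcal Y\to\mathbb R^{r-1}$ for $i\le k$, and auxiliary maps $a_{ij}:\mathcal Y\to\mathbb R^{(r-1)\times(r-1)}$ for $i<j$. It is *nondegenerate* if every $\mathrm{Cov}(\bar a_i)$ is nonsingular. It *separates the factors* if

$$\bar a_i(t)=M_it_{\pi(i)}+b_i\qquad(i\le k)$$

for a permutation $\pi$ and invertible matrices $M_i$. An affine ambiguity is inherent, since noise acting on one factor can be attributed either to the channel or to the environment.

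We ask that products of environment means be environment means themselves. The *residual* of $a$ is

$$R(a):=\max_{i<j}\ \max_{c,c'<r}\ \big\|\bar a_{ic}\,\bar a_{jc'}-\bar a_{ij,cc'}\big\|^2.\tag{2}$$

Both $R(a)$ and $\mathrm{Cov}(\bar a_i)$ are determined by the joint law of four records from one environment.

**Proposition 1 (The pair test is observable).** *Let $\nu$ have a density. A nondegenerate encoder with $R(a)=0$ exists if and only if $A$ passes the pair test. Every such encoder separates the factors.*

The reason is that a product is multi-affine only if its two factors use different blocks, and $k$ nonconstant maps must then take one block each (Appendix A). This argument is algebraic and gives no sample size. The functions involved have degree up to $k$, and general inequalities for products of polynomials lose factors exponential in the degree. The next section removes that loss.

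## 4 How much data: unknown channel

### 4.1 The estimator

Let $\mathcal H$ be a finite class of functions $\mathcal Y\to[-B,B]$ with $B\ge1$, and let $n\ge4$. In environment $s$, form four disjoint batches of $\lfloor n/4\rfloor$ records, and write $h^{s,g}$ for the average of $h$ over batch $g$. The statistic

$$\frac1m\sum_{s=1}^m\big(h_1^{s,1}h_2^{s,2}-h_3^{s,1}\big)\big(h_1^{s,3}h_2^{s,4}-h_3^{s,3}\big)\tag{3}$$

is unbiased for $\|\bar h_1\bar h_2-\bar h_3\|^2$. Substituting it into (2) defines $\hat R(a)$.

Let $\hat\Sigma_i$ be the symmetrized empirical cross-covariance between the values of $a_i$ on the first and second records of an environment. An encoder is *admissible* if its entries lie in $\mathcal H$ and $\hat\Sigma_i\succeq2\lambda I$ for all $i$. The estimator $\hat a$ minimizes $\hat R$ over admissible encoders. We measure the error of an encoder by

$$\mathrm{err}(a):=\min_\pi\ \max_i\ \min_{\|G\|_{\rm op}\le2/\sqrt\lambda,\ b}\ \mathbb E\,\big|G\bar a_i(t)+b-t_{\pi(i)}\big|^2.$$

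### 4.2 The sample complexity theorem

**Theorem 2 (Certificate and learning).** *Let $\nu$ be regular and let $A$ be any channel. For $\gamma\in(0,1)$ put*

$$H:=\log\frac{2|\mathcal H|}\gamma,\qquad\omega:=\frac Hm+\frac1n\sqrt{\frac Hm}.$$

*With probability at least $1-\gamma$, both of the following hold.*

(a) ***Certificate.*** *Every admissible encoder with $\hat R(a)_++B^4\omega\le(kB)^{-C}$ satisfies*
$$\mathrm{err}(a)\le Ck^5B^2\big(\hat R(a)_++B^4\omega\big).$$

(b) ***Learning.*** *Suppose that each monomial $t_{ic}$, and each $t_{ic}t_{jc'}$ with $i\ne j$, is within $\eta$ in $L^2(\nu)$ of $\bar h$ for some $h\in\mathcal H$. If $\eta^2+\omega\le(kB)^{-C}$, then $\hat a$ exists and*
$$\mathrm{err}(\hat a)\le Ck^5B^6(\eta^2+\omega).$$

If $\mathcal H$ contains exact weights for the indicators of single factors and of pairs, then $\eta=0$. In that case $n=4$ and $m\ge(kB)^CH/\delta^4$ give $\mathrm{err}(\hat a)\le\delta^2$ for any $\delta\le1$. Neither $r^k$ nor the size of $\mathcal Y$ appears. In a fresh environment with $n'$ records, the average of $\hat a_i$, after its affine map, estimates $t_{\pi(i)}$ with mean squared error at most $\mathrm{err}(\hat a)+CB^2/n'$. The second term is the usual cost of weighted counting through a known channel.

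Infinite classes enter through nets in the supremum norm. With $K$ outputs one can take $\log|\mathcal H|\le K\log(3B/\eta)$, so the running example needs only polynomially many records. For networks with $P$ bounded parameters that are uniformly Lipschitz in those parameters, $\log|\mathcal H|$ is $P$ times a logarithm.

Part (a) does not ask how the encoder was found. One may train by any heuristic, let $\mathcal H$ be the entries of the result, and evaluate (3) on held-out environments.

When the channel can be inverted, the method also labels individual records.

**Corollary 3 (Learning to decode).** *Let $r=2$, let $\nu$ be regular, and let $\mathcal H$ be $\{0,1\}$-valued. Suppose that each of $\mathbf 1\{Z_i=1\}$ and $\mathbf 1\{Z_i=Z_j=1\}$ equals $h(Y)$ almost surely for some $h\in\mathcal H$. Among admissible encoders with $\hat R\le C_1\omega$, where $C_1$ is the constant in (9), choose $a$ to maximize $\sum_i\hat\Sigma_i$. If $\omega\le k^{-C}$, then with probability at least $1-\gamma$ there is a permutation $\pi$ such that, after replacing some $a_i$ by $1-a_i$,*
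$$P\big(a_i(Y)\ne\mathbf 1\{Z_{\pi(i)}=1\}\big)\le Ck^4\sqrt\omega\qquad(i\le k)$$
*for a record from a fresh environment.*

### 4.3 Why the dependence on $k$ is polynomial

Theorem 2 rests on a global error bound for the equations $R(a)=0$.

**Theorem 4 (Stability).** *Let $\nu$ be regular and let $A$ be any channel. If an encoder has entries bounded by $B\ge1$, satisfies $\mathrm{Cov}(\bar a_i)\succeq\lambda I$ for all $i$, and has $R(a)\le(kB)^{-C}$, then*
$$\mathrm{err}(a)\le Ck^5B^2R(a).$$

A small residual says that, at most environments, each block moves at most one of the maps $\bar a_i$. A block might still move $\bar a_1$ in one region and $\bar a_2$ in another. The next lemma rules this out.

**Lemma 5 (Product inequality).** *Let $\nu$ be regular. There is $C_0=C_0(r,\varepsilon,L)$ such that all multi-affine $u,w:\mathcal P^k\to[-1,1]$ satisfy*
$$\|uw\|\ge\big(\tfrac12\|u\|\,\|w\|\big)^{C_0}.$$

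The proof transports the law proportional to $u^2\nu$ to the law proportional to $w^2\nu$. Concentration makes the transport segments short, and along a short segment both functions extend analytically with a bound free of $k$. Each is large at one end, so neither can be tiny on much of the segment.

**Table 1: Borrowed ingredients and what is proved here.**

| Borrowed | Proved here |
|---|---|
| The rank test for a known channel (Anonymous, 2026); factors of a multilinear polynomial use disjoint variables | An observable form of the test for pairs (Proposition 1) |
| Reduction of analytic estimates to segments (Nazarov et al., 2003); displacement convexity (McCann, 1997) | The product inequality (Lemma 5) |
| The Poincaré inequality implied by (R3) (Otto & Villani, 2000) | A linear error bound with polynomial constants (Theorem 4) |
| Split-sample products (Angrist et al., 1999); Assouad's method (Tsybakov, 2009) | Sample complexity and a matching rate (Theorems 2 and 6) |

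## 5 What cannot be improved

All statements in this section use binary factors.

**Theorem 6 (Matching rate).** *Fix $n\ge4$ and $k\ge2n-1$. Let $\nu$ be uniform on the slab with $\varepsilon=1/4$, and let $B=2k^2$. For all $m\ge N\ge1$ there are a class with $|\mathcal H|\le k^22^N$ and a family of channels, each meeting the approximation hypothesis of Theorem 2(b) with $\eta=0$, with the following property. Every procedure that returns an encoder bounded by $B$ has*
$$P\big(\mathrm{err}\ge c\sqrt{N/m}\big)\ge c$$
*under some channel in the family. Here $c>0$ depends only on $n,k,\lambda$.*

The square root in Theorem 2 is therefore a real cost of learning the channel from small groups.

**Proposition 7 (Three obstructions).**

(a) ***Three records can fail.*** *For $k=2$ and a uniform $\nu$, there are two invertible channels that give the same law to groups of three records, while no encoder separates the factors under both.*

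(b) ***No pair can be omitted from Proposition 1.*** *For every $k\ge2$ there are two models, with environment densities and with channels that recover all single factors and all pairs but one, that give the same data law for every $n$. No encoder separates the factors under both.*

(c) ***Concentration cannot be omitted.*** *For all large $k$ there are two bijective deterministic channels, and a law $\nu$ satisfying (R1) and (R2) with absolute constants, with the following property. If $mn\le\frac16e^{(k-1)/128}$, every procedure that returns an encoder bounded by $1$ has $\mathrm{err}\ge c$ with probability at least $1/3$ under one of the two channels.*

In (c), Proposition 1 applies, and a class of at most $2k^2$ functions with $B=1$ serves both channels. The model is identifiable and still needs exponentially many records.

## 6 Related Work

The identifiability theory of auxiliary-variable nonlinear ICA (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020) assumes an injective mixing map, possibly followed by additive noise. The closest finite-sample result is that of Lyu & Fu (2022). They bound mixed second derivatives of the map from learned to true components, assuming that both the true and the learned maps are invertible and that certain fourth derivatives are bounded. We bound the recovery error itself and assume neither invertibility nor smoothness, in a model with discrete factors. Acartürk et al. (2024) and Lee et al. (2026) obtain finite-sample guarantees under injective linear mixing. They use far fewer environments than we do, and they recover a latent causal graph, which we do not.

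Identifiability of discrete latent variables is usually derived from structure in the measurements, such as conditional independence or a sparse measurement graph (Allman et al., 2009; Kivva et al., 2021; Zhang et al., 2026). We replace that structure by the row-space condition of Anonymous (2026), and obtain identification from variation across environments. To our knowledge, no earlier work gives sample complexity polynomial in the number of discrete factors for an unknown, unstructured and non-injective channel. The sample splitting in (3) follows jackknife methods for many weak instruments (Angrist et al., 1999; van der Laan et al., 2025).

Lemma 5 has three relatives. Bombieri's inequality (Beauzamy et al., 1990) and polynomial anti-concentration (Carbery & Wright, 2001) deteriorate with the degree. Reverse hypercontractivity (Mossel et al., 2013) is dimension-free but concerns nonnegative functions. Nazarov et al. (2003) prove dimension-free estimates for functions bounded on a complex ball, and our reduction to segments follows their idea. On a complex ball containing the slab, our functions can be exponentially large in $k$, which is why we choose the segments by optimal transport.

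## 7 LIMITATIONS AND CONCLUSION

The factors must be independent within an environment, and $k$, $r$ and $\lambda$ must be known. The burn-in exponent depends on $(r,\varepsilon,L)$ and may be large. We do not claim that the dependence on $k$, $B$ or $n$ is sharp, or that the pair test is necessary for identifiability by other means. The objective is nonconvex, and we give neither a polynomial-time minimizer nor experiments.

Within these limits, a condition that lets an informed analyst measure pairs of factors also lets an uninformed one discover the factors, from polynomially many groups of four records.

## A Proof of Proposition 1

Throughout, $\nabla_l$ is the gradient in block $t_l$, with entries $\partial_{lc}$, and $D_l$ is the corresponding Jacobian of a vector-valued map.

If the pair test holds, choose weights with $\bar a_i=t_i$ and $\bar a_{ij}=t_it_j^\top$. Then $R(a)=0$, and $a$ is nondegenerate because $\nu$ has a density.

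Conversely, let $a$ be nondegenerate with $R(a)=0$. Since $\nu$ has a density, $\bar a_i\bar a_j^\top=\bar a_{ij}$ is a polynomial identity. Let $\varphi$ and $\varphi'$ be entries of $\bar a_i$ and $\bar a_j$. The part of $\varphi\varphi'$ of degree two in $t_l$ is

$$\langle\nabla_l\varphi,t_l\rangle\,\langle\nabla_l\varphi',t_l\rangle.\tag{4}$$

It must vanish, so one of its two factors is the zero polynomial. Hence each block appears in at most one of $\bar a_1,\dots,\bar a_k$. These $k$ maps are nonconstant, so each uses exactly one block. Thus $\bar a_i=M_it_{\pi(i)}+b_i$, and $M_i$ is invertible by nondegeneracy.

Linear combinations of $1$ and the entries of $\bar a_i,\bar a_j,\bar a_{ij}$ now give every entry of $t_{\pi(i)}$, $t_{\pi(j)}$ and $t_{\pi(i)}t_{\pi(j)}^\top$. Evaluating (1) at the vertices of $\mathcal P^k$ gives the pair test. □

## B Proof of Lemma 5

Let $\Omega:=\{\zeta\in\mathbb C:-\varepsilon/2<\mathrm{Re}\,\zeta<1+\varepsilon/2,\ |\mathrm{Im}\,\zeta|<1\}$. We use a standard estimate from potential theory.

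**Lemma 8.** *There is $C_\Omega\ge1$ such that every holomorphic $F$ on $\Omega$ with $|F|\le1$ satisfies $\int_0^1\log|F(s)|\,ds\ge C_\Omega\log|F(s_0)|$ for $s_0\in\{0,1\}$.*

*Proof.* Assume $F(s_0)\ne0$. Map $\Omega$ conformally onto the unit disc by $\Psi$, with $\Psi(s_0)=0$. The arc $\Psi([0,1])$ lies in a centered disc of radius $\varrho<1$. Put $\varrho':=(1+\varrho)/2$.

Factor $F\circ\Psi^{-1}$ into Blaschke factors and a zero-free function bounded by one. The logarithms of their moduli are nonpositive and add, so it suffices to treat one factor. If the factor has no zero in the open disc of radius $\varrho'$, then minus its log-modulus is nonnegative and harmonic there, and Harnack's inequality gives the claim.

Otherwise it is a Blaschke factor with a zero $b$ satisfying $|b|<\varrho'$. Minus its log-modulus is at least $\log(1/\varrho')$ at the origin, and at most $\log(2/|\Psi(s)-b|)$ at $\Psi(s)$. The integral of the latter over $[0,1]$ is bounded uniformly in $b$, because $\Psi$ is bi-Lipschitz on $[0,1]$. □

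*Proof of Lemma 5.* Assume $\|u\|,\|w\|>0$, and put $J:=\log\big(2/(\|u\|\|w\|)\big)$.

*Step 1 (two tilted laws).* Let $\mu_0:=u^2\nu/\|u\|^2$ and $\mu_1:=w^2\nu/\|w\|^2$. We have $\mathrm{KL}(\mu_0\|\nu)=2\mathbb E_{\mu_0}\log|u|-2\log\|u\|$. This quantity is nonnegative, and $|u|\le1$. The same holds for $w$, so

$$\mathrm{KL}(\mu_0\|\nu),\ \mathrm{KL}(\mu_1\|\nu)\le2J,\qquad\mathbb E_{\mu_0}\log|u|,\ \mathbb E_{\mu_1}\log|w|\ge-J.$$

*Step 2 (transport).* Let $(x_0,x_1)$ be an optimal quadratic coupling of $\mu_0$ and $\mu_1$. By (R3) and the triangle inequality, $\mathbb E|x_1-x_0|^2\le16LJ$.

Let $\mu_s$ be the law of $x_s:=x_0+s(x_1-x_0)$, which lies in the convex set $T$. McCann (1997) proved that, for absolutely continuous endpoints, $\mu_s$ has a density $\rho_s$ and $s\mapsto\int\rho_s\log\rho_s$ is convex. By (R2),

$$V(x_s)\le(1-s)V(x_0)+sV(x_1)+\tfrac L8|x_1-x_0|^2.$$

Since $\mathrm{KL}(\mu_s\|\nu)=\int\rho_s\log\rho_s+\mathbb EV(x_s)$, we obtain $\mathrm{KL}(\mu_s\|\nu)\le(2+2L^2)J$ for $s\in[0,1]$.

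*Step 3 (complex extension).* Fix $x_0,x_1\in T$ and $\zeta=s+iy\in\Omega$. Complete block $l$ of $x_\zeta$ to an $r$-vector with sum one, and write this vector as $p_l+iyb_l$. Here $b_l$ is the difference of the completed blocks of $x_1$ and $x_0$. Thus $|b_{lc}|\le1$, $p_{lc}\ge\varepsilon/2$, and $\sum_l|b_l|^2\le r|x_1-x_0|^2$. Moreover

$$\sum_{c=1}^r|p_{lc}+iyb_{lc}|\le\sum_{c=1}^r\Big(p_{lc}+\frac{b_{lc}^2}{2p_{lc}}\Big)\le1+\frac{|b_l|^2}\varepsilon.$$

Expand $u$ over its vertex values as in (1). These values lie in $[-1,1]$, so

$$|u(x_\zeta)|\le\exp\big(r|x_1-x_0|^2/\varepsilon\big)\qquad(\zeta\in\Omega).$$

*Step 4 (along a segment).* Divide $\zeta\mapsto u(x_\zeta)$ by this bound and apply Lemma 8 at $s_0=0$:

$$\int_0^1\log|u(x_s)|\,ds\ge C_\Omega\log|u(x_0)|-C_\Omega\frac r\varepsilon|x_1-x_0|^2.$$

By Steps 1 and 2, taking expectations gives $\int_0^1\mathbb E_{\mu_s}\log|u|\,ds\ge-CJ$. The same bound holds for $w$, using $s_0=1$.

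*Step 5 (return to $\nu$).* Jensen's inequality gives, for each $s$,

$$\log\|uw\|^2\ge2\mathbb E_{\mu_s}\big(\log|u|+\log|w|\big)-\mathrm{KL}(\mu_s\|\nu).$$

Integrating over $s$ yields $\log\|uw\|\ge-C_0J$. □

## C Proof of Theorem 4

Condition (R3) implies the Poincaré inequality

$$\mathrm{Var}(g)\le L\,\mathbb E|\nabla g|^2\tag{5}$$

for Lipschitz $g$ (Otto & Villani, 2000; Bobkov et al., 2001). For a polynomial $P$ in one block, let $[P]$ be the Euclidean norm of its coefficients.

**Lemma 9.** *Under (R1), every $P$ of degree at most two satisfies $\mathbb E[P(t_l)^2\mid t_{-l}]\ge c[P]^2$, with $c=c(r,L)>0$. In particular $\mathrm{Cov}(t_l)\succeq cI$. Also $[PQ]\ge c[P][Q]$ for affine $P$ and $Q$.*

*Proof.* The zero set of a nonzero polynomial is null. By compactness of $\{[P]=1\}$, there is $\tau>0$ such that $\{x\in\mathcal P:|P(x)|\le\tau\}$ has volume at most $1/(2L)$ whenever $[P]=1$. The conditional second moment is then at least $\tau^2/2$. The covariance bound is the affine case. The last claim follows from compactness, since a product of nonzero polynomials is nonzero. □

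Write $f_i:=\bar a_i$ and $\delta:=R(a)^{1/2}$. Each entry of $D_lf_i$ is a difference of two values of an entry of $f_i$. It is therefore multi-affine, free of $t_l$, and bounded by $2B$ on $\mathcal P^k$.

*Step 1 (derivatives have small products).* Let $\varphi,\varphi'$ be entries of $f_i,f_j$ with $i\ne j$. Subtracting a multi-affine function from $\varphi\varphi'$ leaves the quadratic part (4) unchanged. Lemma 9, applied in block $l$, gives

$$\mathbb E\big[|D_lf_i|^2\,|D_lf_j|^2\big]\le C\delta^2\qquad(i\ne j,\ l\le k).\tag{6}$$

*Step 2 (one block for each map).* Put $\alpha:=\sqrt{\lambda/(Lkr)}$. The first entry of $f_i$ has variance at least $\lambda$. By (5), there are a block $\pi(i)$ and an entry $u_i$ of $D_{\pi(i)}f_i$ with $\|u_i\|\ge\alpha$.

Let $w$ be an entry of $D_{\pi(i)}f_j$ with $j\ne i$. Then $\|u_iw\|\le C\delta$ by (6). Lemma 5, applied to $u_i/(2B)$ and $w/(2B)$, gives

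$$\|w\|\le\tau:=8B^2\alpha^{-1}(C\delta)^{1/C_0}.$$

Taking the exponent in the hypothesis large enough ensures $\tau\le c_1\alpha/k$, for any prescribed constant $c_1\in(0,1)$. In particular $\tau<\alpha$, so $\pi$ is injective. Relabel the maps so that $\pi$ is the identity. Every entry of $D_lf_i$ with $l\ne i$ now has norm at most $\tau$.

*Step 3 (the chosen derivatives are nearly constant).* Write $u_i=\partial_{ic}\varphi$, with $\varphi$ an entry of $f_i$. For $l\ne i$, each entry of $\nabla_lu_i$ equals $\partial_{ic}w$ for an entry $w$ of $D_lf_i$. Since $w$ is affine in $t_i$, Lemma 9 gives

$$\|\partial_{ic}w\|\le C\|w\|.\tag{7}$$

By (5), $\mathrm{Var}(u_i)\le Ck\tau^2\le\alpha^2/(128k)$ if $c_1$ is small. Hence $|\mathbb Eu_i|\ge\alpha/2$. Put $U:=\min_i(u_i/\mathbb Eu_i)$. Chebyshev's inequality and a union bound give $\nu(U\ge3/4)\ge1/2$.

*Step 4 (the exceptional set).* Let $\mathcal G:=\{U>1/2\}$. On $\mathcal G$ we have $|u_l|\ge\alpha/4$ for every $l$. Let $\psi$ be $U$ clipped to $[1/2,3/4]$. This function is Lipschitz, and almost everywhere

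$$|\nabla\psi|^2\le\frac4{\alpha^2}\mathbf 1_{\mathcal G}\sum_i\sum_{l\ne i}|\nabla_lu_i|^2\le\frac{64}{\alpha^4}\sum_i\sum_{l\ne i}u_l^2\,|\nabla_lu_i|^2.$$

Fix $l\ne i$ and an entry $\partial_{ic}w$ of $\nabla_lu_i$, as in Step 3. With $t_{-i}$ fixed, both $u_l$ and $w$ are affine in $t_i$. Lemma 9 in block $i$ gives

$$u_l^2(\partial_{ic}w)^2\le C[u_l]^2[w]^2\le C[u_lw]^2\le C\,\mathbb E[(u_lw)^2\mid t_{-i}].$$

Here $u_l$ is an entry of $D_lf_l$ and $w$ is an entry of $D_lf_i$. By (6), the right side has mean at most $C\delta^2$. Thus (5) gives $\mathrm{Var}(\psi)\le Ck^4\delta^2$.

On the other hand, $\psi=1/2$ on $\mathcal G^c$, and $\psi=3/4$ with probability at least $1/2$. So $\mathrm{Var}(\psi)\ge\nu(\mathcal G^c)/32$, and therefore $\nu(\mathcal G^c)\le Ck^4\delta^2$.

*Step 5 (a linear bound).* For $l\ne i$, split the expectation over $\mathcal G$ and its complement and use (6):

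$$\mathbb E|D_lf_i|^2\le\frac{16}{\alpha^2}\mathbb E\big[u_l^2|D_lf_i|^2\big]+CB^2\nu(\mathcal G^c)\le Ck^4B^2\delta^2.$$

Let $M_i:=\mathbb E D_if_i$. Inequality (7) holds for every $c$ and every entry $w$ of $D_lf_i$. Together with (5) it gives $\mathbb E|D_if_i-M_i|^2\le C\sum_{l\ne i}\mathbb E|D_lf_i|^2$. Applying (5) to $f_i-M_it_i$, whose mean we call $b_i$, we obtain

$$\mathbb E|f_i-M_it_i-b_i|^2\le Ck^5B^2\delta^2.\tag{8}$$

*Step 6 (inversion).* Enlarge the exponent in the hypothesis so that the right side of (8) is at most $\lambda/4$. Since $|t_i|\le1$, every unit vector $e$ satisfies

$$\sqrt\lambda\le\mathrm{Var}(\langle e,f_i\rangle)^{1/2}\le|M_i^\top e|+\sqrt\lambda/2.$$

Hence $\|M_i^{-1}\|_{\rm op}\le2/\sqrt\lambda$. Taking $G=M_i^{-1}$ in the definition of $\mathrm{err}$ completes the proof. □

## D Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.*

*Step 1 (residuals).* Fix $h_1,h_2,h_3\in\mathcal H$ and put $\varrho:=\bar h_1\bar h_2-\bar h_3$. Given $t$, the two factors of a summand in (3) are independent. Each has mean $\varrho(t)$, modulus at most $2B^2$, and variance at most $CB^4/n$. The summand is therefore bounded by $4B^4$, and its second moment is at most

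$$\mathbb E(\varrho^2+CB^4/n)^2\le8B^4\|\varrho\|^2+CB^8/n^2.$$

Apply Bernstein's inequality and a union bound over the $|\mathcal H|^3$ triples. With probability at least $1-\gamma/2$, every statistic (3) is within $\|\varrho\|^2/2+C_1B^4\omega$ of $\|\varrho\|^2$, where $C_1$ is absolute. Thus every encoder with entries in $\mathcal H$ satisfies

$$\tfrac12R(a)-C_1B^4\omega\le\hat R(a)\le\tfrac32R(a)+C_1B^4\omega.\tag{9}$$

*Step 2 (covariances).* Two records from one environment are conditionally independent, so the population cross-covariance of $a_i$ is $\mathrm{Cov}(\bar a_i)$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma/2$ all encoders with entries in $\mathcal H$ satisfy

$$\|\hat\Sigma_i-\mathrm{Cov}(\bar a_i)\|_{\rm op}\le CB^2\sqrt{H/m}\le CB^2\sqrt\omega.\tag{10}$$

Under the hypothesis of either part, the right side is at most $\lambda$.

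*Step 3 (conclusion).* By (10), an admissible encoder has $\mathrm{Cov}(\bar a_i)\succeq\lambda I$. Part (a) follows from (9) and Theorem 4.

For (b), build $a^*$ from the approximating functions. For a unit vector $e$, the standard deviation of $\langle e,\bar a_i^*\rangle$ is at least $\sqrt{8\lambda}-\sqrt r\,\eta\ge\sqrt{3\lambda}$. So $a^*$ is admissible by (10). The triangle inequality gives $R(a^*)\le(3B\eta)^2$. Hence $\hat R(\hat a)\le\hat R(a^*)\le CB^4(\eta^2+\omega)$, and (a) applies once the exponent in (b) is large enough. □

*Proof of Corollary 3.* Work on the event where (9) and (10) hold. The encoder made of the true indicators is admissible and has $R=0$, so it is among the candidates. The selected encoder has $R\le C\omega$. Therefore (8) holds for it with right side $\tau^2$, where $\tau:=Ck^{5/2}\sqrt\omega$.

By (8) and (10), the selected encoder has $\hat\Sigma_i=M_i^2\mathrm{Var}(t_{\pi(i)})+O(\tau)$. The true encoder has $\hat\Sigma_i=\mathrm{Var}(t_i)+O(\tau)$. Maximality gives

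$$\sum_i(1-M_i^2)\mathrm{Var}(t_{\pi(i)})\le Ck\tau.$$

By the definition of $M_i$,

$$M_i=\mathbb E\big[P(a_i(Y)=1\mid Z_{\pi(i)}=1,t)-P(a_i(Y)=1\mid Z_{\pi(i)}=2,t)\big].$$

Thus $|M_i|\le1$, every term of the sum is nonnegative, and $1-|M_i|\le Ck\tau$. Replace $a_i$ by $1-a_i$ if $M_i<0$. Then $1-M_i$ is the expected sum of the two conditional error probabilities, and so it bounds the probability of error. □

## E Proofs for Section 5

Code the factors as $z_i\in\{\pm1\}$, with means $x_i=2t_i-1$. The slab with $\varepsilon=1/4$ becomes $[-\frac12,\frac12]^k$. A multilinear polynomial $\varphi(z)$ has environment mean $\varphi(x)$.

A *probe channel* draws an index $j$ from a fixed law, and outputs $j$ together with a sign $y$ of mean $\varphi_j(z)\in[-1,1]$.

*Proof of Theorem 6.* Constants may depend on $n,k,\lambda$. Let $\chi(z):=z_1\cdots z_k$, let $\theta\in(0,1]$, and let $\sigma\in\{\pm1\}^N$.

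*Step 1 (the channels).* With probability $1/2$, the channel $A_\sigma$ uses a uniformly chosen probe among $z_i$ for $i\ge2$ and $z_iz_j$ for $i<j$. Otherwise it draws $(\kappa,s)$ uniformly from $\{1,\dots,N\}\times\{\pm1\}$ and uses the probe

$$\tfrac12\big(z_1+\theta\,\mathbf 1\{s=\sigma_\kappa\}\chi(z)\big).$$

The weight equal to $8y$ on the indices $(\kappa,-\sigma_\kappa)$, and zero elsewhere, recovers $z_1$. The remaining monomials of degree at most two have weights bounded by $2k^2$. Indicators of one or two factors are signed averages of these monomials. Collecting their weights over all $\sigma$ gives $\mathcal H$.

*Step 2 (neighbors are close).* The law of the indices does not depend on $\sigma$. Given the indices in one environment, its $n$ signs have probability

$$2^{-n}\,\mathbb E\prod_{v=1}^n\big(1+y_v\varphi_{j_v}(x)\big)\ge4^{-n}.$$

This is a polynomial in $\theta$ whose constant term is free of $\sigma$. Its linear coefficient is the mean of $\chi(x)$ times a polynomial of degree at most $2(n-1)<k$. Each monomial of that polynomial misses a variable, so the coefficient is zero.

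Flipping $\sigma_\kappa$ therefore changes each conditional probability by at most $C\theta^2$. It changes nothing unless $\kappa$ is drawn, which has probability at most $n/N$. Bounding KL by the chi-square divergence, the two laws of the whole sample are within $Cm\theta^4/N$ in KL. By Pinsker's inequality, their total variation distance is at most $\tau:=C\theta^2\sqrt{m/N}$.

*Step 3 (an accurate encoder correlates with $\sigma$).* Write $a_i(j,y)=g^i_j+c^i_jy$, where $|c^i_j|\le B$, and put

$$\beta_i:=\frac1{8N}\sum_\kappa(c^i_{\kappa,+}+c^i_{\kappa,-}),\qquad\xi_i:=\frac1{8N}\sum_\kappa\sigma_\kappa(c^i_{\kappa,+}-c^i_{\kappa,-}).$$

In $\bar a_i$, the coefficient of $x_1$ is $\beta_i$ and the coefficient of $\chi$ is $\theta(\beta_i+\xi_i)/2$. All coefficients have modulus at most $B$, and distinct multilinear monomials are orthogonal under $\nu$.

Suppose that $\mathrm{err}(a)\le c_0\theta^2$ for a small constant $c_0$, attained by a permutation $\pi$ and multipliers $G_i$. Then $G_i$ times the coefficient of $x_{\pi(i)}$ is at least $1/4$. Hence $|G_i|\ge1/(4B)$ for all $i$, and the index with $\pi(i)=1$ has $|\beta_i|\ge c_1:=\sqrt\lambda/8$. The coefficient of $\chi$ then gives $|\beta_i+\xi_i|\le C\sqrt{c_0}$ for all $i$. For $c_0$ small enough,

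$$S:=-\sum_i\mathrm{sgn}(\beta_i)\xi_i\ge\sum_i|\beta_i|-\sum_i|\beta_i+\xi_i|\ge c_1/2.$$

*Step 4 (averaging).* Draw $\sigma$ uniformly. The numbers $c^i_j$ and $\beta_i$ are computed from the data, so Step 2 gives $\mathbb ES\le kB\tau/4$. Also $|S|\le kB/4$ always. Choose $\theta=c(N/m)^{1/4}$ with $c$ small enough that $\mathbb ES\le c_1/4$. If $p$ is the probability that $\mathrm{err}>c_0\theta^2$, then

$$c_1/4\ge(1-p)c_1/2-pkB/4.$$

Thus $p\ge c_1/(2c_1+kB)$, and some $\sigma$ attains at least this probability. □

*Proof of Proposition 7(a).* Let $x$ be uniform on $[-\frac12,\frac12]^2$, and put $b:=12^{-1/2}$. For $y\in\{\pm1\}^2$ define

$$A(y\mid z):=\tfrac14\Big[1-\theta+\theta\prod_{l=1}^2(1+y_lz_l/b)\Big],\qquad A'(y\mid z):=A\big((y_1y_2,y_2)\mid z\big),$$

with $\theta>0$ small enough that all entries are positive. The map $A^\top$ sends $y_1,y_2,y_1y_2$ to nonzero multiples of $z_1,z_2,z_1z_2$. Both channels are therefore invertible.

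Given $x$, the probability of three records has degree at most three in each $x_l$. We may thus replace $x_l$ by a uniform variable on $\{\pm b\}$, which has the same first three moments. At $x=by'$, the law of a record under $A$ is $(1-\theta)/4+\theta\mathbf 1\{y=y'\}$. The channel $A'$ permutes these four laws, so the two three-record laws agree.

A separating encoder for $A$ must have a component that is a nonconstant affine function of $y_1$. Under $A'$, the mean of that component is a nonconstant affine function of $x_1x_2$. □

*Proof of Proposition 7(b).* Let $A$ use, uniformly, all probes $z_i$ and all probes $z_iz_j$ other than $z_1z_2$. Obtain $A'$ by replacing $z_1$ with $(z_1+z_2)/2$ in every probe. The two lists have the same linear span.

The channel $A'$ at $x$ gives the same record law as $A$ at $((x_1+x_2)/2,x_2,\dots,x_k)$. For uniform $x$, both environment laws have densities. The probes and the constant are linearly independent. So a weight whose mean under $A$ is a nonconstant affine function of $x_1$ has, under $A'$, the same function of $(x_1+x_2)/2$ as its mean. □

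*Proof of Proposition 7(c).* Put $k':=k-1$ and $X:=\sum_{l\ge2}x_l$. Let $\nu$ have density proportional to $\exp(64X^2/k')$ on $[-\frac12,\frac12]^k$. In these coordinates $|\partial_lV|\le64$ and $\nabla^2V\succeq-128I$, which gives (R1) and (R2).

Restricting the normalizing integral to $x_2,\dots,x_k\ge1/4$ shows that it is at least $4^{-k'}e^{4k'}$. Hence $\nu(|X|\le k'/8)\le e^{-k'}$. Let $s:=\mathrm{sgn}(X)$ and $\hat s(z):=\mathrm{sgn}(\sum_{l\ge2}z_l)$, with $\mathrm{sgn}(0)=1$. By Hoeffding's inequality,

$$P(\hat s\ne s)\le p_0:=2e^{-k'/128}.$$

Let $A$ output $z$, and let $A'$ output $(\hat s(z)z_1,z_2,\dots,z_k)$. Both maps are bijections. Unless $\hat s\ne s$, a record from $A'$ at $x$ equals $(sz_1,z_2,\dots,z_k)$. The latter is a record from $A$ at $x':=(sx_1,x_2,\dots,x_k)$, and $x'$ has law $\nu$. The two data laws are therefore within $mnp_0\le1/3$ in total variation.

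Suppose that one encoder bounded by $1$ has error below $c$ under both channels. Let $F$ be the environment mean, under $A'$, of the component matched to $x_1$. Then $F(x)$ is within $2\sqrt{p_0}$ in $L^2(\nu)$ of that component's mean under $A$ at $x'$. All the variables $x_1,sx_1,x_2,\dots,x_k$ have variances bounded below by Lemma 9. So, for small $c$ and large $k$, $F$ has squared correlation above $1/2$ both with $x_1$ and with one of $sx_1,x_2,\dots,x_k$.

Each of the latter is uncorrelated with $x_1$, because $x_1$ is independent of the other coordinates and $\mathbb Es=0$. This contradicts Bessel's inequality. The two success events are thus disjoint, and one of them fails with probability at least $(1-1/3)/2=1/3$. □
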